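# Learning without Consensus: Minimax Regret of Fully Permissionless Multi-agent Multi-armed Bandit with Verifiable Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the stochastic multi-agent multi-armed bandit problem (MA-MAB) in a synchronous, fully permissionless system. Honest agents join and leave on an arbitrary fixed schedule that never leaves the system empty. There are $n$ keys, and an adversary holds every key that is not honest. We assume that rewards are verifiable: a key can pull once per round, and it obtains an unforgeable receipt that records the reward and a memo chosen beforehand. Malicious agents can still hide receipts and show cherry-picked histories to newcomers.

Suppose there are $K$ arms, $H$ honest agents, $N$ honest pulls and $n=\Omega(H\log^3 (2N))$ keys. For every schedule, we determine the minimax group regret up to factors polylogarithmic in $n$, $K$ and the horizon, both with an ideal blockchain and with gossip alone. The regret is $\tilde O(\sqrt{KN}+H)$ with a blockchain and $\tilde O(\sqrt{(K+G)N}+H)$ without one, where $G$ is the least number of honest lifetimes that cover the horizon. Both rates are tight under steady turnover when $K\le N$. Thus no honest majority is needed, and giving up consensus costs one extra arm per generation of agents. Without receipts, and with $\Omega(KH\log (2N))$ keys, even a blockchain improves on learning in isolation by at most a logarithmic factor.

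## 1 INTRODUCTION

In the multi-armed bandit problem, a learner repeatedly chooses among arms with unknown reward distributions and competes with the best arm. In its cooperative multi-agent version (MA-MAB), many agents face the same arms and share what they observe, so that the cost of exploration is paid once for the group. Sharing matters most in open systems, where an agent may not stay long enough to learn much alone.

Openness also lets in malicious agents. Xu and Klabjan (2026) formulate MA-MAB with arrivals, departures and malicious participants, and propose that newcomers fetch validated estimates from a blockchain. Their method needs more than two thirds of the agents to be honest, a known list of public keys, and consensus in every round. They note that this consensus step is unavailable in fully permissionless systems. Indeed, when identities are free and no resource is scarce, Byzantine agreement is impossible there (Lewis-Pye and Roughgarden, 2023, Proposition 3.1).

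Free identities are a problem for learning as well. If rewards can be invented, the adversary can simulate one population for each candidate best arm. We show that collaboration is then essentially worthless, so some link between reports and reality is needed. We consider a natural one: the environment hands a signed receipt to whoever pulls an arm, and publishes nothing.

Receipts stop lies but not selection. A malicious agent can see its reward and then disappear. Moreover, the adversary can run many populations in private, discard those whose rewards it dislikes, and present the others as the history of the system. Every receipt in that history is authentic, and a newcomer was not there to see what is missing.

This leads to our question: *How well can an open system learn when it has no honest majority and no list of participants, and how much of that performance depends on a blockchain?*

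### 1.1 Main Contributions

We answer this question, up to polylogarithmic factors, in a synchronous model with receipts. We associate with each schedule $\sigma$ of arrivals and departures an explicit complexity $\Psi(\sigma)$. It is defined by cutting time into *generations*, each of which one honest agent sees in full. A blockchain changes the formula in exactly one way: it makes the whole horizon a single generation.

On the methodological side, we replace consensus by certificates that anyone can check. Each agent commits in advance to the pulls that it will count, so omitted outcomes are visible. It gives each key a weight that grows with the exploration the key has reported and vanishes when the key withholds a receipt. The protocol knows neither the schedule nor the number of honest agents.

On the analytical side, we prove that this protocol has regret $\tilde O(\Psi(\sigma))$ on every schedule (Theorem 1). The adversary's keys enter only through $\log n$. Once $n=\Omega(H\log^3(2N))$, no protocol does better by more than polylogarithmic factors, even if it knows the schedule (Theorem 4).

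The characterization tells us when consensus is useful. Under steady turnover with $\lambda$ arrivals per round, horizon $T$ and $K\le N$, the minimax regret is
$$\tilde\Theta\big(\sqrt{KN}+\lambda T\big)\ \text{ with a blockchain},\qquad \tilde\Theta\big(\sqrt{KN}+(\lambda+\sqrt\lambda)T\big)\ \text{ without one}$$
(Theorem 5). For Poisson arrivals without departures, we obtain polylogarithmic gap-dependent regret, and give conditions under which its two population terms are optimal up to constants (Theorems 3 and 6). Finally, we show that receipts cannot simply be dropped (Theorem 7).

## 2 PROBLEM FORMULATION

### 2.1 Open Multi-agent Multi-armed Bandit

There are $K\ge2$ arms and $T$ rounds. Arm $a$ has a reward distribution on $[0,1]$ with mean $\mu_a$ and gap $\Delta_a=\max_b\mu_b-\mu_a$.

There are $H$ honest agents. Agent $h$ is present during a nonempty interval $I_h\subseteq[T]$, its *lifetime*, and pulls one arm $a_{h,t}$ in each round $t\in I_h$. The *schedule* $\sigma=(I_h)_{h\in[H]}$ is fixed before the game. Let $M_t$ be the number of honest agents present in round $t$. We assume $M_t\ge1$ and write $N_t=\sum_{u\le t}M_u$ and $N=N_T$. The group regret is
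$$R_T=\sum_{h}\sum_{t\in I_h}\Delta_{a_{h,t}}.$$

### 2.2 Fully Permissionless Bandit

**Keys.** There are $n\ge H$ possible keys. The adversary assigns distinct keys to the honest agents and controls all the others. An honest agent is told only its own key, and honest agents share no secret. Messages are signed.

**Receipts.** In each round, each key may submit one arm together with a *memo*, which is an arbitrary string. After all submissions are in, rewards are drawn independently. Key $i$ privately obtains its reward $r$ and a receipt $(i,t,a,\text{memo},r)$. Anyone can copy or check a receipt, but nobody can forge one.

**Communication.** A round has a fixed number of message steps before and after the pulls. We compare two models.

- In the *gossip model*, an honest broadcast reaches all present honest agents by the end of the step. A newcomer receives all earlier honest broadcasts as an unordered set. The adversary may add messages for any recipient at any time, including to this set.
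- In the *blockchain model*, there is also an ideal append-only board. Every post is seen by everyone at the end of its step, and newcomers see when it was made.

The adversary knows the instance, the schedule and the whole past, including the honest messages of the current step. It cannot forge signatures or predict future coins and rewards.

**Objective.** The minimax regret $\mathcal R^*(\sigma)$ is the infimum over protocols of the supremum of $E[R_T]$ over instances and adversaries. In this infimum, agent $h$ may know $\sigma$ and $h$.

We write $L=\log(2nKT)$ and $J=\lceil\log_2K\rceil$. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $L$. Note that $N\le nT$. The letters $C$ and $c$ denote positive absolute constants.

### 2.3 Complexity of a Schedule

In the gossip model, we partition $[T]$ into *generations* $\Gamma_1,\dots,\Gamma_G$ as follows. Let $t_1=1$. Among the honest agents present in round $t_g$, let $v_g$ be one who leaves last. Set $\Gamma_g=[t_g,\max I_{v_g}]$ and $t_{g+1}=\max\Gamma_g+1$. In the blockchain model, we set $G=1$ and $\Gamma_1=[T]$.

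For a set $S$ of honest agents and a set $\mathcal G$ of generations, let $V_t(S,\mathcal G)$ be the number of pulls that $S$ makes in $\mathcal G$ before round $t$. Define
$$\rho_t=\min\left\{1,\ \min_{S,\mathcal G:\,V_t(S,\mathcal G)>0}\left(\sqrt{\frac{K+|\mathcal G|}{V_t(S,\mathcal G)}}+\frac{|S|}{V_t(S,\mathcal G)}\right)\right\},\qquad \Psi(\sigma)=\sum_{t=1}^TM_t\rho_t .$$
The sequence $\rho_t$ is nonincreasing, with $\rho_1=1$ and $\rho_t\ge N^{-1/2}$.

**Remark.** The quantity $\rho_t$ is the accuracy with which the past can be proved to a newcomer. Each agent whose data is used contributes one sample's worth of bias, because it might have been selected by withholding. Each generation that is used counts as one more arm, because it might have been selected among several private runs.

## 3 METHODOLOGY

We call our protocol *Witnessed Elimination*. Its only inputs are $K$, $n$ and $T$. For each level $k\ge1$, let $\epsilon_k=2^{-k}$ and $q_k=2L/\epsilon_k^2$. A *task* is a pair $(a,k)$ of an arm and a level.

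### 3.1 Without a Blockchain

**Certificates.** We read a memo as a list of tables indexed by $j\in\{0,\dots,J\}$. Each table gives a weight in $[0,1]$ to each pair of a key and a task. Unlisted pairs, and all pairs in a malformed memo, have weight zero.

A certificate for task $(a,k)$ names an issuing key, a table index and an interval of rounds. It contains the issuer's receipts for *all* rounds of that interval. These fix a weight $w_{i,t}$ on the task for every key $i$ and every round $t$ of the interval. It also contains receipts for some pulls of arm $a$ in these rounds. Let

- $W$ be the sum of all the weights $w_{i,t}$;
- $A$ be the total weight of the pairs $(i,t)$ for which no receipt for arm $a$ is included;
- $Y$ be the weighted sum of the included rewards.

The certificate is *valid* if $W\ge q_k$ and $A\le\epsilon_kW$. It then asserts that
$$\mu_a\in[\,Y/W-\epsilon_k,\ Y/W+2\epsilon_k\,].$$
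Validity does not depend on who issued the certificate or how the weights were chosen.

**Information fetch.** An agent's *view* $\mathcal C$ is the set of valid certificates that it has seen. An arm is *eliminated* in $\mathcal C$ if one of its intervals lies strictly below an interval of another arm. Let $O_k(\mathcal C)$ be the set of arms that are not eliminated and have no level-$k$ certificate in $\mathcal C$.

The *level* of $\mathcal C$ is the least $k$ with $O_k(\mathcal C)\neq\emptyset$. For this $k$, the *$j$-window* of $\mathcal C$ consists of the $2^j$ lowest-numbered arms of $O_k(\mathcal C)$, or all of them if there are fewer. If every arm is eliminated, the level is $\infty$, we put $\epsilon_\infty=0$, and the agent just pulls arm 1 and relays its view.

**Arm selection.** At the start of a round, an agent at level $k$ draws an index $j$. This equals $J$ with probability $1/2$ and is otherwise uniform on $\{0,\dots,J-1\}$. The agent then draws an arm $a$ uniformly from its $j$-window. It broadcasts its view and the announcement $(t,j,a,k)$.

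**Commitment.** Every agent also acts as a *witness*. It keeps a weight $w_j(i)$ for each table $j$ and key $i$, initialized to $1/n$ when the witness arrives.

The witness first adds the certificates just received to its view. It retains one announcement for the current round from each key that sent any, including itself. It accepts an announcement $(t,j,a,k)$ if $k$ is the level of its updated view and $a$ lies in that view's $j$-window. For each accepted announcement, from key $i$ say, it lists key $i$ on task $(a,k)$ in table $j$ with weight $w_j(i)$. It then pulls its own announced arm, with these tables as the memo.

**Broadcasting.** Every agent broadcasts its receipt. A listed entry is *missing* if no receipt with the right key, round and arm reaches the witness in this step.

**Aggregation and update.** For each table $j$ and each task $(a,k)$ listed in it in this round, the witness assembles the certificate for the interval from its arrival to the current round. It includes the receipts of all entries that were not missing.

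- If this certificate is valid, the witness adds it to its view.
- Otherwise, it updates each key $i$ listed on this task and table in this round:
$$w_j(i)\leftarrow\begin{cases}0&\text{if the entry is missing,}\\ \min\{1,(1+\epsilon_k/2)\,w_j(i)\}&\text{otherwise.}\end{cases}$$

Finally, the agent broadcasts its view.

### 3.2 With a Blockchain

Agents post their announcements and receipts on the board. By replaying the board, anyone can compute the state of one *virtual witness* $v_1$ with lifetime $I_{v_1}=[T]$ that follows the rules above. Its tables are determined by the board before each round's pulls, so it needs no receipts of its own. Agents use its certificates as their view and select arms as before.

**Remark.** Small windows let a short-lived witness finish a few tasks instead of starting many. Large windows keep a crowd from spending a whole round on one task. Randomizing the window removes the need to know which situation holds.

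## 4 REGRET UPPER BOUNDS

The results of this section concern Witnessed Elimination. They hold in both communication models and against every adversary. All proofs are in Appendix C.

### 4.1 Arbitrary Arrivals and Departures

**Theorem 1.** *For every schedule and instance, with probability at least $1-2/(nT)$, every honest agent in every round $t$ pulls an arm with gap at most $CLJ\rho_t$. Consequently,*
$$E[R_T]=O\big(LJ\,\Psi(\sigma)\big).$$

**Theorem 2.** *For every schedule and instance,*
$$E[R_T]=O\Big(\sqrt{LJ(K+G)N}+LJH\Big).$$
*If $G=1$, and in particular in the blockchain model, then $E[R_T]=O(\sqrt{LKN}+LH)$.*

**Remark (Comparison with existing work).** The term $\sqrt{KN}$ is the regret of a single learner who makes all $N$ pulls. When $G=1$, each honest agent pays only $O(L)$ in addition, however long it stays. The adversary may hold all but $H$ of the keys of a given bit length, and $L$ is then linear in that length. Relative to Xu and Klabjan (2026), we remove the honest majority, the key list, consensus and the Poisson assumption, and we add receipts.

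### 4.2 Poisson Arrivals

In the *Poisson setting*, $M_0\ge1$ honest agents are present from the start. In each round an independent Poisson number of honest agents, with mean $\lambda>0$, arrives. Nobody leaves. We assume that keys are plentiful, in the sense that
$$\sqrt n\ge\max\{K,\ T,\ 4(M_0+\lambda T)\},$$
and we condition the schedule on $H\le\sqrt n$. By Markov's inequality this event has probability at least $3/4$.

**Theorem 3.** *In the Poisson setting, if every positive gap is at least $\Delta\in(0,1]$, then*
$$E[R_T]=O\left(\frac{K\log n}{\Delta}+M_0\log n+\frac{\lambda\log^2n}{\Delta}\right).$$

## 5 REGRET LOWER BOUNDS

### 5.1 With Receipts

The next theorem shows that $\Psi$ is the right complexity for each individual schedule.

**Theorem 4.** *In both communication models, for every schedule and every $n\ge CH\log^3(2N)$,*
$$\mathcal R^*(\sigma)\ge\frac{c\,\Psi(\sigma)}{\log^2(2N)}.$$
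*Together with Theorem 1, this gives $\mathcal R^*(\sigma)=\tilde\Theta(\Psi(\sigma))$.*

Call a schedule *steady*, with population $M$ and lifetime $\ell\le T$, if $M_t=M$ for all $t$ and every lifetime has length $\ell$. Lifetimes that contain round $1$ or round $T$ are allowed to be shorter. The arrival rate is $\lambda=M/\ell$.

**Theorem 5 (Corollary).** *For a steady schedule with $K\le N$ and $n\ge CH\log^3(2N)$,*
$$\mathcal R^*(\sigma)=\begin{cases}\tilde\Theta\big(\sqrt{KN}+\lambda T\big)&\text{in the blockchain model,}\\ \tilde\Theta\big(\sqrt{KN}+\lambda T+\sqrt\lambda\,T\big)&\text{in the gossip model.}\end{cases}$$
*In both cases this matches Theorem 2 up to polylogarithmic factors.*

**Remark (The value of consensus).** Under steady turnover with $\lambda\ge1$, a blockchain improves the minimax regret by polylogarithmic factors at most. When arrivals are rare, it can save a factor of order $\lambda^{-1/2}$.

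The population terms in Theorem 3 are also necessary, including their logarithms.

**Theorem 6.** *Consider the Poisson setting in either model. Let $n\ge C$, $0<\Delta\le1/8$, $K\ge\Delta\log n$ and $T\ge(\log n)/\Delta$. For every protocol, there are an adversary and an instance with all positive gaps equal to $\Delta$ such that*
$$E[R_T]\ge c\left(M_0\log n+\frac{\lambda\log^2n}{\Delta}\right).$$

**Remark.** For $n$ polynomial in $T$, these are the orders $M_0\log T$ and $\log^2T$ that Xu and Klabjan (2026) associate with particular classes of algorithms. Here they apply to every protocol, and they are caused by the adversary's supply of keys.

### 5.2 Without Receipts

**Theorem 7.** *Suppose that pulls produce no receipts and that $n\ge CKH\log(2N)$. Then for every schedule, even in the blockchain model,*
$$\mathcal R^*(\sigma)\ge\frac{c}{\log(2N)}\sum_h\min\Big\{|I_h|,\sqrt{K|I_h|}\Big\}.$$

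A lone agent can achieve regret $O(\sqrt{K\ell})$ in $\ell$ rounds (Audibert and Bubeck, 2009). Hence the sum above is attained, up to a constant, with no communication at all.

To compare the three models, take a steady schedule with $K=2$, $M=T^{1/4}$, $\ell=T^{1/2}$ and $n=T^2$. The minimax regret is $\tilde\Theta(T)$ without receipts, $\tilde\Theta(T^{7/8})$ with receipts and gossip, and $\tilde\Theta(T^{3/4})$ with receipts and a blockchain.

# Appendix

## A CONCLUSION AND FUTURE WORK

With verifiable rewards, an open system can learn collectively without an honest majority and without consensus. Table 1 summarizes the minimax rates.

| Model | Any schedule | Steady schedule, $K\le N$ | Theorems |
|---|---|---|---|
| Receipts and blockchain | $\Psi$ with one generation | $\sqrt{KN}+\lambda T$ | 1, 4, 5 |
| Receipts and gossip | $\Psi$ with generations $\Gamma_g$ | $\sqrt{KN}+(\lambda+\sqrt\lambda)T$ | 1, 4, 5 |
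| No receipts | $\sum_h\min\{\lvert I_h\rvert,\sqrt{K\lvert I_h\rvert}\}$ | $N\min\{1,\sqrt{K/\ell}\}$ | 7 |

Table 1: Minimax regret up to powers of $L$, under the stated lower bounds on $n$.

Our model has ideal receipts, synchronous rounds, and honest departures that do not depend on rewards. We have not optimized communication, and a polylogarithmic gap remains between Theorems 1 and 4. Each of these is a direction for further work.

## B RELATED WORK

**Open multi-agent bandits.** The closest work is Xu and Klabjan (2026), which extends the permissioned blockchain bandit of Xu and Klabjan (2024) to Poisson populations. Xu (2026) treats general arrival patterns and heterogeneous rewards, without malicious agents.

**Robust collaborative learning.** Awerbuch and Kleinberg (2005) study bandits in which a constant fraction of the users is honest. Vial et al. (2021) obtain per-agent regret that grows linearly with the number of malicious agents. Mitra et al. (2022) and Zhu et al. (2023) bound the fraction of malicious agents, globally or in each neighborhood. Christiano (2016) tolerates a dishonest majority under full feedback with a bulletin board, at a cost per user that grows as the square root of its number of rounds. Reports are unverifiable in these models. Shi (2026) uses verified samples and certificates against reward corruption in a cooperative team. In our problem, verified samples are themselves selected by the adversary.

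**Permissionless systems.** The Sybil attack is due to Douceur (2002). Lewis-Pye and Roughgarden (2023) define the fully permissionless setting and study long-range attacks, in which an alternative history is manufactured. Our lower bound is a statistical counterpart of such attacks. Preventing equivocation through attested logs is an idea of Chun et al. (2007). Friedman and Resnick (2001) show in a repeated game that cheap identities force newcomers to pay dues.

**Selective reporting.** Cleve (1986) shows that aborting can bias a joint coin flip. Our certificates treat missing outcomes by the worst-case bounds of Manski (1989). Ma et al. (2024) relate outcome-dependent missingness to rejection sampling in offline estimation.

## C PROOF OF THEORETICAL RESULTS

### C.1 Proof intuition and novelty

The upper bound is built on successive elimination (Even-Dar et al., 2006). A key can commit to only one memo per round. Soundness therefore needs a union bound over issuers, rather than over subsets of receipts.

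Progress rests on the weights. Withholding one unit of weight delays a level-$k$ task by $1/\epsilon_k$ weighted pulls, but earning that unit takes at least $2/\epsilon_k$ weighted pulls that were reported. This accounting adapts the promotion and elimination argument for Winnow (Littlestone, 1988).

For the lower bound, we wire many copies of the honest code together, in the spirit of Fischer et al. (1986). Two nested layers of rejection sampling remove the information carried by short-lived agents and by small generations. The difficulty is that honest agents can never be rejected and that their lifetimes overlap. We resolve it by placing the honest agents on copies whose acceptance is decided before any reward is drawn. The last step is the averaging argument of Auer et al. (2002).

### C.2 Lemmas

**Lemma 1.** *Every lifetime meets at most two generations, and these are consecutive. Moreover, $\Gamma_g\subseteq I_{v_g}\subseteq\Gamma_{g-1}\cup\Gamma_g$, where $\Gamma_0=\emptyset$. In the gossip model, $G$ is the least number of lifetimes that cover $[T]$.*

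*Proof.* The blockchain case is trivial. In the gossip model, every agent present in round $t_g$ leaves by the end of $\Gamma_g$. So no lifetime contains two of the rounds $t_g$. This gives the first claim and shows that a cover needs at least $G$ lifetimes. The lifetime of $v_g$ contains $\Gamma_g$ and ends with it, which gives the remaining claims. ∎

Let $\epsilon_{h,t}=\epsilon_k$, where $k$ is the level at which agent $h$ selects its arm in round $t$. A valid certificate has $4^k\le q_k\le W\le nT$, so every finite level of a view is at most $nT$.

**Lemma 2.** *With probability at least $1-1/(nT)$, every valid certificate asserts a true statement. On this event, $\Delta_{a_{h,t}}\le12\epsilon_{h,t}$ for all honest pulls.*

*Proof.* We may assume that, after the submissions of round $t$, an independent reward $X_{i,t,a}$ is drawn for every key $i$ and arm $a$, whether or not it is requested.

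Fix an issuer, a table, an interval and a task $(a,k)$. Take the weights to be zero in rounds where the issuer does not pull. The weights $w_{i,t}\in[0,1]$ are determined before the rewards of round $t$ are drawn. Let $Z=\sum_{i,t}w_{i,t}(X_{i,t,a}-\mu_a)$. Hoeffding's lemma and $w^2\le w$ give
$$E\exp(\theta Z-\theta^2W/8)\le1\qquad\text{for all real }\theta.$$
Taking $\theta=\pm4\epsilon_k$, we obtain
$$P\big(W\ge q_k,\ |Z|>\epsilon_kW\big)\le2e^{-2\epsilon_k^2q_k}=2e^{-4L}.$$
There are at most $n\cdot K\cdot T^2\cdot K\cdot nT$ choices of issuer, table, interval, arm and level. The total failure probability is thus at most $1/(nT)$.

Whichever receipts are included, we have $Y\le\sum w_{i,t}X_{i,t,a}\le Y+A$. Together with $A\le\epsilon_kW$ and $|Z|\le\epsilon_kW$, this proves the assertion of the certificate.

On this event no optimal arm is eliminated. Suppose an agent selects arm $a$ at level $k\ge2$. Then both $a$ and an optimal arm have level-$(k-1)$ certificates in its view. Their intervals have length $3\epsilon_{k-1}$, and that of $a$ is not strictly below the other. Hence $\Delta_a\le6\epsilon_{k-1}=12\epsilon_k$. For $k=1$ the bound is trivial. ∎

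Let $\mathcal C_t$ be the set of valid certificates that honest agents have broadcast by the end of round $t$, with $\mathcal C_0=\emptyset$. In the blockchain model, let it be the view of the virtual witness at that time. Let $\mathcal C_{h,t}$ be the view with which agent $h$ selects its arm, and let $\mathcal C_t^v$ be the view with which an honest or virtual witness $v$ commits. If both are present in round $t$, then
$$\mathcal C_{t-1}\subseteq\mathcal C_{h,t}\subseteq\mathcal C_t^v\subseteq\mathcal C_t.\tag{1}$$
As a view grows, each set $O_k$ shrinks and the level does not decrease. In particular,
$$\epsilon_{h',t'}\le\epsilon_{h,t}\quad\text{for all honest pulls with }t'>t.\tag{2}$$
Write $o_{t,k}=|O_k(\mathcal C_t)|$ and $d_{t,k}=o_{t-1,k}-o_{t,k}$. With the convention $0/0=0$,
$$\sum_td_{t,k}\le K,\qquad\sum_t\frac{d_{t,k}}{o_{t-1,k}}\le1+\log K.\tag{3}$$
An honest pull with announcement $(t,j,a,k)$ is *useful* if $a\in O_k(\mathcal C_t)$, and *wasted* otherwise.

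**Lemma 3.** *Fix an honest or virtual witness $v$, an index $j$, a level $\kappa$ and a set $S$ of honest agents. Consider the useful pulls with index $j$ and level at most $\kappa$ that $S$ makes during $I_v$. The sum of $\epsilon_{h,t}$ over these pulls is at most*
$$2+3L|S|+4L\sum_{k\le\kappa}\frac1{\epsilon_k}\Big(2^j+\sum_{t\in I_v}d_{t,k}\Big).$$

*Proof.* We consider only table $j$ of $v$, and only the initial segment of $I_v$ in which the level of $\mathcal C_t^v$ is at most $\kappa$. Call a listed entry *live* if the certificate assembled for its task in its round is not valid.

*Every pull in the statement is a live entry.* Suppose it has task $(a,k)$. Since $a\in O_k(\mathcal C_t)$, (1) shows that $\mathcal C_t^v$ has level $k$ and that $a\in O_k(\mathcal C_t^v)$. The rank of $a$ in this set is at most its rank in $O_k(\mathcal C_{h,t})$, so the announcement is accepted. If the entry were not live, $\mathcal C_t$ would contain a certificate for $(a,k)$.

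*Few tasks are listed.* Consider the last round in which a level-$k$ task is listed. An arm listed earlier at level $k$ either still belongs to $O_k$, and is then in the current window, or has left $O_k$. By (1), at most $2^j+\sum_{t\in I_v}d_{t,k}$ tasks of level $k$ are listed. Let $\Phi$ be the sum of $\epsilon_kq_k=2L/\epsilon_k$ over all listed tasks.

*The live weight is small.* Let $x$ be the sum of $\epsilon_kw$ over live entries, where $k$ and $w$ are the entry's level and weight. Let $y$ be the total weight of the missing live entries.

A certified task is never listed again. So after the last round in which a task has live entries, its totals $W$ and $A$ count exactly its live entries. They satisfy $W<q_k$ or $A>\epsilon_kW$. In either case $\epsilon_kW\le\epsilon_kq_k+A$. Summing over tasks gives $x\le\Phi+y$.

The weights of all keys initially sum to $1$. Updates add at most $x/2$ to this sum and remove exactly $y$. Hence $y\le1+x/2$, and therefore $x\le2\Phi+2$.

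*Honest keys soon reach weight one.* An honest entry is never missing. Consider the live entries of one honest key that have weight below $1$. Each of them, except possibly the last, multiplies the weight by $1+\epsilon_k/2\ge e^{\epsilon_k/3}$. Their values $\epsilon_k$ therefore sum to at most $3\log n+1/2\le3L$.

The live entries of weight $1$ contribute at most $x$ in total. So the sum in the statement is at most $2\Phi+2+3L|S|$. ∎

**Lemma 4.** *There is an absolute constant $C_1\ge1$ with the following property. Fix $\epsilon=\epsilon_\kappa$, a set $S$ of honest agents and a nonempty set $\mathcal G$ of generations. Let $\Sigma$ be the sum of $\epsilon_{h,t}$ over the pulls of $S$ in $\mathcal G$ with $\epsilon_{h,t}\ge\epsilon$. With probability at least $1-(nT)^{-2}$,*
$$\Sigma\le C_1LJ\Big(\frac{K+|\mathcal G|}{\epsilon}+|S|\Big)\quad\text{and}\quad\Sigma\le C_1L\Big(\frac{K|\mathcal G|}{\epsilon}+|S|\Big).$$

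*Proof.* Let $S_g$ be the set of agents in $S$ whose lifetime meets $\Gamma_g$. By Lemma 1, $\sum_g|S_g|\le2|S|$. For each $g\in\mathcal G$, fix an index $j_g$ such that
$$b_g:=2^{j_g}\ge\min\{K,\epsilon|S_g|\}.$$
Let $\Sigma'$ be the part of $\Sigma$ that comes from pulls with index $j_g$ in generation $g$.

*Useful pulls.* Apply Lemma 3 to $v_g$, $j_g$ and $S_g$ for each $g\in\mathcal G$. By Lemma 1, each round lies in at most two of the intervals $I_{v_g}$. Using (3) and $\sum_{k\le\kappa}1/\epsilon_k\le2/\epsilon$, the useful pulls contribute at most
$$2|\mathcal G|+6L|S|+\frac{8L}{\epsilon}\Big(2K+\sum_{g\in\mathcal G}b_g\Big)$$
to $\Sigma'$.

*Wasted pulls.* For $t\in\Gamma_g$ with $g\in\mathcal G$, let $\xi(t,a,k)$ be the number of agents in $S$ that announce $(t,j_g,a,k)$. Given the past and the views at the start of round $t$, this is a sum of independent Bernoulli variables. Let $\eta(t,a,k)$ be its conditional mean.

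The conditional expectation of $e^{\xi}$ is at most $e^{2\eta}$, so $P(\xi>2\eta+4L)\le e^{-4L}$. There are at most $nKT^2\le e^{2L}$ triples $(t,a,k)$. Hence, with probability at least $1-e^{-2L}$, we have $\xi\le2\eta+4L$ for all of them.

By (1), a wasted level-$k$ pull in round $t$ uses one of the $d_{t,k}$ arms of $O_k(\mathcal C_{t-1})\setminus O_k(\mathcal C_t)$. Consider the $j_g$-window of an agent at level $k$.

- If it is the whole set $O_k(\mathcal C_{h,t})$, these arms form a fraction $1-o_{t,k}/|O_k(\mathcal C_{h,t})|\le d_{t,k}/o_{t-1,k}$ of it.
- Otherwise it has $b_g<K$ arms, and the fraction is at most $d_{t,k}/b_g\le d_{t,k}/(\epsilon|S_g|)$.

Summing the bound on $\xi$ over these $d_{t,k}$ arms, the number of wasted level-$k$ pulls of $S$ with index $j_g$ in round $t$ is at most
$$2|S|\frac{d_{t,k}}{o_{t-1,k}}+\frac{2d_{t,k}}{\epsilon}+4Ld_{t,k}.$$
We multiply by $\epsilon_k$ and sum over $t$ and $k$, using (3). The wasted pulls contribute $O(L(K/\epsilon+|S|))$. Altogether,
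$$\Sigma'\le CL\Big(\frac{K+\sum_{g\in\mathcal G}b_g}{\epsilon}+|S|\Big).\tag{4}$$

*From $\Sigma'$ to $\Sigma$.* Suppose each index $j_g$ is drawn with probability at least $\pi$. Reveal the indices one pull at a time. Each term of $\Sigma'$ lies in $[0,1]$, and its conditional mean is at least $\pi$ times the corresponding term of $\Sigma$. Since $e^{-u}\le1-u/2$ on $[0,1]$, we get $E\exp(\pi\Sigma/2-\Sigma')\le1$. Thus, with probability at least $1-e^{-2L}$,
$$\pi\Sigma\le2\Sigma'+4L.\tag{5}$$

For the first bound, take the smallest admissible $j_g$. Then $b_g\le1+2\epsilon|S_g|$ and $\pi=1/(2J)$. For the second, take $j_g=J$. Then $b_g\le2K$ and $\pi=1/2$. In each case (4) and (5) give the claim. The total failure probability is at most $4e^{-2L}\le(nT)^{-2}$. ∎

We now prepare the lower bounds. Let $c_0=1/400$ and $m=\lceil C_0\log(2N)\rceil$, where the absolute constant $C_0$ is large enough that
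$$4Nm^2e^{-m/80000}\le0.01.\tag{6}$$
For $\Delta\in(0,1/8]$ and $a\in[K]$, *instance $a$* has Bernoulli rewards, with mean $1/2+\Delta$ on arm $a$ and mean $1/2$ elsewhere. In instance $0$, all means are $1/2$. The Kullback–Leibler divergence between these two Bernoulli laws is at most $4\Delta^2$ in either direction.

Fix a round $\tau$ and a number $s>0$.

- An honest agent is *senior* if it makes more than $s$ pulls before round $\tau$, and *junior* otherwise.
- A generation is *light* if seniors make at most $B=c_0/(m\Delta)^2$ pulls in it before round $\tau$, and *heavy* otherwise.

Let $D$ be the number of senior pulls in heavy generations before round $\tau$, and let $m'=\lceil me^{6\Delta s}\rceil$.

**Lemma 5.** *Suppose that $n\ge Hm^2m'$ and $\Delta^2(mD+s)\le c_0K$. Then, in either communication model and for every protocol, there are adversaries for instances $1,\dots,K$ such that*
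$$\frac1K\sum_{a=1}^KE_a[R_T]\ge\frac{\Delta N_\tau}{4}.$$

*Proof.* We ignore everything after the choice of arms in round $\tau$, including agents and generations that start later.

**Step 1: an experiment with many copies.** Give each light generation $m$ *branches* and each heavy generation one branch. A *copy* of agent $h$ is labeled by one branch for each generation that $I_h$ meets. If $h$ is junior, the label also has a clone number in $[m']$. By Lemma 1, each agent has at most $m^2m'$ copies, so we can give every copy its own key.

In instance $a\ge1$, each copy of $h$ runs the code of $h$ during $I_h$ and makes real pulls, until it is dropped. During a generation, each branch runs as a separate system made of the copies that carry its label. Messages are delivered within the branch only. In addition, every copy receives all messages from the *kept* branches of earlier generations, either at the start of the generation or on arrival.

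Copies are dropped by two rules. They use independent uniform variables on $[0,1]$, drawn in advance.

*Junior rule.* Each junior copy $z$ has a variable $U_z$ and a score, initially $1$. After each of its pulls, the score is multiplied by
$$(1-2\Delta)\,\frac{\text{probability of the observed reward in instance }0}{\text{probability of the observed reward in instance }a}.$$
If the score is now below $U_z$, the copy is dropped before it sends anything more. The factor lies in $[e^{-6\Delta},1]$. Call $z$ a *safe clone* if $U_z\le e^{-6\Delta s}$. This rule never drops a safe clone.

*Branch rule.* Each branch of a light generation has a variable $U$. Let $\Lambda$ be the likelihood ratio, of instance $a$ to instance $0$, of the rewards of senior copies in the branch. Let $\bar\Lambda$ be $\Lambda$ truncated to $[1/2,2]$. At the end of the generation, the branch is kept if $U\le1/(2\bar\Lambda)$. Otherwise its copies are dropped and its messages are never shown outside it.

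Call the branch *safe* if $U\le1/4$. A safe branch is always kept. The branch of a heavy generation is always safe and kept.

**Step 2: placing the honest agents.** Count the safe branches of each light generation. Also count the safe clones of each junior agent for each choice of branches. These are at most $2Nm^2$ binomial counts, each with mean at least $m/4$. Let $\mathcal E$ be the event that each is at least $0.99$ times its mean. By the Chernoff bound and (6), $P(\mathcal E)\ge0.99$.

On $\mathcal E$, choose a uniformly random safe branch in each generation. For each junior agent, choose a uniformly random safe clone among its copies in the chosen branches. This selects one copy of each agent, and it can be done before the game begins. The adversary gives the keys of these copies to the honest agents and plays all other copies itself. Outside $\mathcal E$ it acts arbitrarily.

This strategy is legal. The selected copies are never dropped. In each generation they share a branch, and that branch is kept, so every honest broadcast is delivered as required. Each key pulls at most once per round, and nothing is forged.

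In the blockchain model there is only one generation, so branches never meet. The chosen branch uses the real board, and the adversary simulates a private board for each other branch.

Fix an agent $h$ and a round $t\in I_h$ with $t\le\tau$. For a copy $z$ of $h$, let $F_z$ be the event that all coordinates of its label, of which there are at most three, are safe. Let $E_{z,a}$ be the event that $z$ chooses arm $a$ in round $t$.

On $\mathcal E$, given the whole experiment, $z$ is selected with probability $1_{F_z}$ divided by the product of the relevant counts. The product of their means equals $P(F_z)$ times the number of copies of $h$. Therefore
$$P_a(a_{h,t}=a)\le0.01+0.99^{-3}\operatorname{avg}_zP_a(E_{z,a}\mid F_z),\tag{7}$$
where the probabilities on the right refer to the experiment of Step 1.

**Step 3: the law of the visible history.** Fix $z$ and condition on $F_z$. The uniform variables that are not part of $F_z$ remain independent and uniform. The *visible history* consists of

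- the private coins of all copies;
- the set of kept branches;
- the outcome of each pull in a kept branch, which is the reward, or the symbol $\perp$ if that pull causes the copy to be dropped.

The arm chosen by $z$ in round $t$ is a function of the visible history, and this function does not depend on $a$.

Consider a junior copy other than $z$. Given the past and its survival so far, its variable is uniform between $0$ and its score. So it survives its next pull with probability equal to the factor in the junior rule, and we may implement the rule with fresh independent coins. Whatever the arm and whatever $a\ge1$, the outcomes $0$, $1$ and $\perp$ then have probabilities
$$1/2-\Delta,\qquad1/2-\Delta,\qquad2\Delta.\tag{8}$$

Call a pull *exposed* if it is made by $z$, or by a senior copy in a heavy generation or in a branch of $z$. For $a\in\{0,\dots,K\}$, define a law $Q_a$ of the visible history as follows.

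- Exposed pulls follow instance $a$.
- Other senior pulls are fair coins, and other junior pulls follow (8).
- Each branch of a light generation, other than the branches of $z$, is kept independently with probability $1/2$. All remaining branches are kept.

We claim that $P_a(\cdot\mid F_z)$ and $Q_a$ are within total variation distance $0.01$ for every $a\ge1$. Condition on the private coins and on the visible history of earlier generations. Under both laws, the branches of the current generation are then independent. A heavy branch or a branch of $z$ has the same conditional law under both.

For any other branch, let $\pi_0$ be the law of its outcome sequence $\omega$ when senior rewards are fair. In instance $a$ this law is $\pi_a=\Lambda\pi_0$. The probability that the branch is kept with outcomes $\omega$ is
$$\pi_0(\omega)\frac{\Lambda(\omega)}{2\bar\Lambda(\omega)}\ \text{ under }P_a(\cdot\mid F_z),\qquad\frac{\pi_0(\omega)}2\ \text{ under }Q_a.$$
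These agree when $\Lambda\in[1/2,2]$. So the two laws of the branch are within distance $\pi_0(\Lambda<1/2)+\pi_a(\Lambda>2)$.

A senior agent has at most $m$ copies in any one branch. Hence $\log\Lambda$ is a sum of at most $mB=c_0/(m\Delta^2)$ terms. Each has absolute value at most $3\Delta$. Under both $\pi_0$ and $\pi_a$, each has conditional mean at most $4\Delta^2$ in absolute value, so the total drift is at most $0.01$. By Azuma's inequality, under either law,
$$P(|\log\Lambda|>\log2)\le2\exp\Big(-\frac{(1/2)^2}{2(6\Delta)^2mB}\Big)\le2e^{-m}.$$
There are at most $Nm$ branches. Coupling them one generation at a time gives total distance at most $4Nme^{-m}$, and the claim follows from (6).

**Step 4: averaging over instances.** There are at most $mD+2mB+s$ exposed pulls. The laws $Q_0$ and $Q_a$ differ only on exposed pulls of arm $a$. By the chain rule,
$$\sum_{a=1}^K\mathrm{KL}(Q_0\|Q_a)\le4\Delta^2(mD+2mB+s)\le8c_0K.$$
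The events $E_{z,1},\dots,E_{z,K}$ are disjoint. Pinsker's inequality and Jensen's inequality give
$$\frac1K\sum_aQ_a(E_{z,a})\le\frac1K+\sqrt{4c_0}\le0.6.$$
Combining this with Step 3 and (7),
$$\frac1K\sum_aP_a(a_{h,t}=a)\le0.01+0.99^{-3}\cdot0.61<\frac34.$$
Each of the $N_\tau$ honest pulls up to round $\tau$ thus has average regret at least $\Delta/4$. ∎

### C.3 Proof of Regret Upper Bounds in Section 4

Since $R_T\le nT$, an event of probability $O(1/(nT))$ contributes $O(1)$ to the expected regret.

#### C.3.1 Proof of Theorem 1

Let $\beta=4C_1LJ$. Consider a level $k$ with $\epsilon_k\ge\beta\rho_T$. Since $\rho_T\ge N^{-1/2}$, there are at most $nT$ such levels. Let $\tau$ be the first round with $\beta\rho_\tau\le\epsilon_k$.

Then $\rho_\tau<1$, so it is attained by a pair $(S,\mathcal G)$. With $V=V_\tau(S,\mathcal G)$, we have
$$K+|\mathcal G|\le\rho_\tau^2V\le\rho_\tau\epsilon_kV,\qquad|S|\le\rho_\tau V.$$
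Lemma 4 gives $\Sigma\le2C_1LJ\rho_\tau V\le\epsilon_kV/2$.

If all $V$ pulls of $S$ in $\mathcal G$ before round $\tau$ had $\epsilon_{h,t}\ge\epsilon_k$, we would have $\Sigma\ge\epsilon_kV$. So one of them has $\epsilon_{h,t}<\epsilon_k$. By (2), every honest pull from round $\tau$ on has $\epsilon_{h,t}<\epsilon_k$.

By a union bound, this holds for all such $k$ with probability at least $1-1/(nT)$. No honest agent is then at level $k$ in a round $t$ with $\beta\rho_t\le\epsilon_k$. In other words, $\epsilon_{h,t}<\beta\rho_t$ for all honest pulls. Lemma 2 now gives the first claim. The second follows by summing, since $\Psi\ge1$. ∎

#### C.3.2 Proof of Theorem 2

Apply Lemma 4 to all honest agents and all generations. With Lemma 2, for any fixed $\epsilon=\epsilon_\kappa$,
$$E[R_T]\le12\epsilon N+12C_1LJ\Big(\frac{K+G}{\epsilon}+H\Big)+2.$$
Let $\epsilon^*=\sqrt{LJ(K+G)/N}$. If $\epsilon^*\le1/2$, choose $\epsilon\in[\epsilon^*,2\epsilon^*)$. Otherwise use $R_T\le N\le2\epsilon^*N$. For $G=1$, the same argument with the second bound of Lemma 4 removes $J$. ∎

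#### C.3.3 Proof of Theorem 3

Here $G=1$ and $L\le3\log n$. Let $\epsilon$ be the power of two in $(\Delta/24,\Delta/12]$. On the event of Lemma 2, every pull with $\epsilon_{h,t}<\epsilon$ is optimal.

Continue the arrival process beyond round $T$. Let
$$\tau_0=2\lceil C_2(L+K/\lambda)/\Delta\rceil$$
for a large constant $C_2$. Let $\tau$ be the first number in the sequence $\tau_0,2\tau_0,4\tau_0,\dots$ such that at least $\lambda\tau/4$ agents arrive by round $\tau/2$ and at most $2\lambda\tau$ arrive by round $\tau$.

Since $\lambda\tau_0\ge1$, Poisson tail bounds give $P(\tau>2^i\tau_0)\le2e^{-c2^i}$. Hence $E[\tau]=O(\tau_0)$. Conditioning on $H\le\sqrt n$ increases this expectation by a factor of at most $4/3$.

Now fix the schedule. We have $M_\tau\le M_0+2\lambda\tau$ and $N_\tau\ge M_0\tau+\lambda\tau^2/8$. It follows that
$$N_\tau\ge\frac{\tau M_\tau}{16}\ge\frac{C_2LM_\tau}{8\Delta},\qquad N_\tau\ge\frac{\lambda\tau_0^2}{8}\ge\frac{C_2^2LK}{\Delta^2}.$$
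For large $C_2$, these imply
$$\epsilon N_\tau>C_1L(K/\epsilon+M_\tau).\tag{9}$$

Apply the second bound of Lemma 4 to the agents present by round $\min\{\tau,T\}$. If $\tau<T$, then (9) shows that some pull up to round $\tau$ has $\epsilon_{h,t}<\epsilon$. By (2), all pulls after round $\tau$ are then optimal. So, whether or not $\tau<T$, every suboptimal pull is counted in $\Sigma$, and
$$R_T\le12\Sigma\le12C_1L\,(K/\epsilon+M_0+2\lambda\tau).$$
Taking expectations and using $\lambda\tau_0=O((\lambda L+K)/\Delta)$ completes the proof. ∎

### C.4 Proof of Regret Lower Bounds in Section 5

#### C.4.1 Proof of Theorem 4

Fix $\tau\in[T]$, and set $\Delta=\rho_\tau/(2000m)$ and $s=c_0/\Delta$. Then $m'\le2m$, so the assumption on $n$ provides enough keys for Lemma 5. Also $\Delta^2s\le c_0K/2$. It remains to show that $\Delta^2mD\le c_0K/2$.

Suppose not. Let $\mathcal G$ be the set of heavy generations, and let $S$ be the set of seniors that pull in a heavy generation before round $\tau$. Then $V_\tau(S,\mathcal G)=D>0$ and $|\mathcal G|\le D/B$.

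Each agent in $S$ makes more than $s$ pulls before round $\tau$. By Lemma 1, these lie in heavy generations or in light generations adjacent to a heavy one. Hence $s|S|\le D+2B|\mathcal G|\le3D$. It follows that
$$\rho_\tau\le\sqrt{\frac KD+\frac1B}+\frac3s\le\Delta\sqrt{\frac{2m+m^2}{c_0}}+\frac{3\Delta}{c_0}<2000m\Delta=\rho_\tau,$$
which is a contradiction.

Lemma 5 therefore gives $\mathcal R^*(\sigma)\ge\rho_\tau N_\tau/(8000m)$ for every $\tau$. Finally,
$$\Psi(\sigma)=\sum_t\frac{M_t}{N_t}\,\rho_tN_t\le(1+\log N)\max_\tau\rho_\tau N_\tau.$$
Since $m=O(\log(2N))$, the theorem follows. ∎

#### C.4.2 Proof of Theorem 5

We have $N=MT$. At most $2M$ lifetimes contain round $1$ or round $T$, so $H\le N/\ell+2M\le3\lambda T$.

In the gossip model, the lifetime of $v_g$ contains neither of these rounds when $1<g<G$. By Lemma 1, $|\Gamma_{g-1}|+|\Gamma_g|\ge\ell$ for such $g$. Hence $G\le2T/\ell+2\le4T/\ell$, and $\sqrt{GN}\le2\sqrt\lambda\,T$. Theorem 2 now gives the upper bounds.

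For the lower bounds, every $V=V_t(S,\mathcal G)$ satisfies $V\le N$ and $V\le\ell|S|$. So $\rho_t\ge\max\{\sqrt{K/N},1/\ell\}$. In the gossip model each generation has length at most $\ell$, so also $V\le M\ell|\mathcal G|$ and $\rho_t\ge(M\ell)^{-1/2}$. Multiplying by $N$ and applying Theorem 4 gives the claim. ∎

#### C.4.3 Proof of Theorem 6

Let $s=c_0(\log n)/\Delta$ and $\tau=\lceil s\rceil\le T$. Every agent is junior, so $D=0$. Moreover, $\Delta^2s=c_0\Delta\log n\le c_0K$.

Every schedule in the setting has $H\le\sqrt n$ and $N\le n$. Hence $Hm^2m'\le2m^3n^{1/2+6c_0}\le n$ once $n$ exceeds an absolute constant. We apply Lemma 5 to each schedule and average over schedules. For some instance $a$,
$$E_a[R_T]\ge\Delta\,E[N_\tau]/4.$$

It remains to account for the conditioning. Let $A_T$ be the total number of arrivals, and let $x=\lfloor\sqrt n\rfloor-M_0\ge4\lambda T$. Before conditioning,
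$$E[A_T1\{A_T\le x\}]=\lambda T\,P(A_T\le x-1)\ge3\lambda T/4.$$
By symmetry among rounds, each round has at least $3\lambda/4$ expected arrivals after conditioning. Thus $E[N_\tau]\ge M_0\tau+3\lambda\tau^2/8$. Substituting $\tau\ge c_0(\log n)/\Delta$ proves the theorem. ∎

#### C.4.4 Proof of Theorem 7

Fix $\Delta\in(0,1/8]$. Give each honest agent $Km$ copies with distinct keys. Each copy $z$ draws an independent uniform label $\theta_z\in[K]$ and runs its agent's code on rewards from instance $\theta_z$. All copies communicate normally.

In instance $a$, the adversary makes a uniformly random copy with label $a$ the honest one, for each agent. It simulates the rewards of all other copies, which is possible because there are no receipts. By (6), with probability at least $0.99$ every agent has at least $0.99m$ copies with label $a$. As in (7),
$$P_a(a_{h,t}=a)\le0.01+0.99^{-1}\operatorname{avg}_zP(E_{z,a}\mid\theta_z=a).$$

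Given $\theta_z=a$, the experiment depends on $a$ only through the rewards of $z$. Suppose $h$ has made at most $c_0K/\Delta^2$ pulls before round $t$. We compare with the experiment in which $z$ receives fair rewards, as in Step 4 of Lemma 5. This gives
$$\frac1K\sum_aP(E_{z,a}\mid\theta_z=a)\le\frac1K+\sqrt{2c_0}\le0.6.$$
Therefore
$$\mathcal R^*(\sigma)\ge\frac\Delta4\sum_h\min\{|I_h|,\ c_0K/\Delta^2\}.$$

Group the agents by the integer $i$ with $2^i\le|I_h|<2^{i+1}$. There are at most $1+\log_2N$ groups. Choose the group with the largest sum of $\min\{|I_h|,\sqrt{K|I_h|}\}$, and set
$$\Delta=\min\Big\{1/8,\ \sqrt{c_0K/2^{i+1}}\Big\}.$$
Each agent of this group contributes $\Delta|I_h|/4\ge c\min\{|I_h|,\sqrt{K|I_h|}\}$, which proves the theorem. ∎
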